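# Steepest Descent on the Gradient Norm of an Entropy Dual Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual of a linearly constrained entropy problem is unconstrained, so one may try to solve it by steepest descent on the squared norm of its gradient. For feasible problems with bounded columns, mass and initial divergence, the continuous-time method reaches accuracy $\varepsilon$ in time $\exp(O(1/\varepsilon))$, and this order is attained. The time can be doubly exponential in the number of variables, although the data have polynomially many bits and the dual solution has polynomial norm. This happens for matrices with condition number arbitrarily close to 1, and for transportation problems.

Key Words: Convex Programming, Duality, Entropy, Matrix Scaling, Lower Bounds

## 1. Introduction

Estimation by minimum relative entropy, and in particular the estimation of interzonal transfers [4], leads to convex programs of the form

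$$\inf\{f(x): Ax=b\}.\tag{P}$$

Ben-Tal, Barzilai and Charnes [3] identified a class of such programs whose dual solutions are exactly the critical points of the dual objective. They regarded this as the main consequence of their theory, and suggested minimizing the norm of the dual gradient as a way to compute a solution.

Steepest descent on a squared gradient norm is known to converge linearly when, among other regularity conditions, the Hessian is uniformly nonsingular [1]. Entropy duals lack this property. In this paper we determine how slow the method can be on them. In continuous time, starting from the prior, the results are as follows.

(i) For feasible problems with bounded columns, mass and initial divergence, the worst time needed for accuracy $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$ (Section 3).

(ii) The time can be doubly exponential in the dimension for a bidiagonal $A$ with condition number arbitrarily close to 1 (Theorem 4.2), and for transportation problems (Theorem 5.2). The data and the accuracy have polynomially many bits. The dual solution lies at polynomial distance, but the trajectory goes exponentially far away.

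(iii) Consider doubly stochastic scaling of scalable matrices of order $n$ with row sums at most 2 and nonzero entries at least $1/M$, where $M\ge n^{15}$. The worst time needed for accuracy $n^{-1/2}$ is $M^{\Theta(n)}$ (Theorem 5.1).

Theorem 4.2 also covers discrete descent with any step-size rule whose steps have length at most 1. Nothing is claimed about longer steps or second-order methods. Matrix scaling itself can be done in polynomial time [7].

Slow gradient methods are known for other objectives. Du et al. [5] obtain exponential time from a chain of saddle points, and Mei et al. [8] study the plateaus caused by exponential parametrizations. The closest work is that of Li, Wei, Chi and Chen [6] on softmax policy gradients. They obtain a bound doubly exponential in the horizon from a chain in which each waiting time is a power of the preceding one, and (ii) borrows that pattern. Their objective is the value of a Markov decision process. Here the pattern must arise although the method also decreases a convex function at every moment. We know of no earlier superpolynomial lower bound for gradient-norm descent on matrix scaling or on well conditioned entropy problems.

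## 2. Descent on the Gradient Norm

The dual of (P) amounts to minimizing

$$g(y)=f^*(A^Ty)-\langle b,y\rangle .$$

Put $r=\nabla g$ and $R=\frac12\|r\|^2$, with the Euclidean norm. By *the flow* we mean

$$y'=-\nabla R(y)=-\nabla^2g(y)\,r(y).\tag{2.1}$$

Let $T(\varepsilon)$ be the first time at which $\|r\|\le\varepsilon$. Along the flow,

$$R'=-\|\nabla^2g\,r\|^2\le0,\qquad g'=-\langle r,\nabla^2g\,r\rangle\le0 .\tag{2.2}$$

The second sign relation also appears in [2]. It shows that the suggestion of [3] is qualitatively sound.

**Proposition 2.1.** Let $f$ be closed, convex, essentially smooth, and strictly convex on $\operatorname{int}\operatorname{dom}f$. Let $f^*$ be $C^3$ with positive definite Hessian on $\operatorname{int}\operatorname{dom}f^*$. Suppose that $A$ has full row rank, that (P) has a feasible point in $\operatorname{int}\operatorname{dom}f$, and that $A^Ty(0)\in\operatorname{int}\operatorname{dom}f^*$. Then the flow converges to the dual solution.

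*Proof.* We have $g(y)\ge\langle Ax-b,y\rangle-f(x)$. Letting $x$ range over a small ball about the interior feasible point shows that $g$ has bounded level sets. By the proof of [3, Theorem 4.4], $g$ is essentially smooth, so $\|r\|\to\infty$ at the boundary of its domain. Hence (2.2) confines the flow to a compact subset of the interior. There $\nabla^2g\succeq\lambda I$ for some $\lambda>0$, so $R'\le-2\lambda^2R$. Every limit point is therefore the unique critical point. □

### The entropy dual

Until Section 6 we take

$$f(x)=\sum_j x_j\big(\log(x_j/c_j)-1\big),\qquad x\ge0,$$

with a *prior* $c>0$. Up to a constant factor in $c$, this is Example 2 of [3]. Denote the columns of $A$ by $a_j$, and put

$$x_j=c_je^{\langle a_j,y\rangle},\qquad \rho_j=\langle a_j,r\rangle .$$

Then $r=Ax-b$, and the flow is

$$y'=-\sum_jx_j\rho_ja_j,\qquad y(0)=0 .\tag{2.3}$$

It exists for all $t\ge0$, since $\int\|y'\|^2\le R(0)$.

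For any feasible $\eta\ge0$, the divergence

$$D=D(\eta,x)=\sum_j\big(\eta_j\log(\eta_j/x_j)-\eta_j+x_j\big)$$

has nonnegative terms and differs from $g$ by a constant. Thus

$$D'=-\sum_jx_j\rho_j^2 .\tag{2.4}$$

For comparison, the ordinary flow $y'=-\nabla g$ has $D'=-\|r\|^2$. It reaches accuracy $\varepsilon$ by time $D(\eta,c)/\varepsilon^2$, and by convexity it never increases its distance from a dual solution.

## 3. An Example and an Upper Bound

**Example 3.1.** For small $\varepsilon>0$, let

$$a_1=(16\varepsilon,0),\quad a_2=(1,1),\quad c=(1,1),\quad \eta=(\tfrac12,2\varepsilon),\quad b=A\eta .$$

Then $y_2'=-x_2\rho_2$, where

$$\rho_2=16\varepsilon(x_1-\tfrac12)+2(x_2-2\varepsilon)\ge-1 .$$

Each of the conditions $\rho_2<0$ and $\|r\|\le\varepsilon$ forces $x_1<3/4$, and hence $y_1<-1/(64\varepsilon)$. The second condition also forces $x_2\ge\varepsilon$. Therefore, as long as $y_2\le1$, we have $y_2'\le e^{1-1/(64\varepsilon)}$ and $\|r\|>\varepsilon$. Consequently

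$$T(\varepsilon)\ge e^{1/(64\varepsilon)-1}.$$

The next theorem, which applies to this example with $K=2$ and $a=\sqrt2$, shows that this order is the worst possible.

**Theorem 3.2.** Let $\eta\ge0$ be feasible and nonzero, with least positive entry $\xi$. Suppose that $\|a_j\|\le a$ for all $j$, $\sum_j\eta_j\le K$ and $D(\eta,c)\le K$. Then

$$T(\varepsilon)\le33K^2\varepsilon^{-4}\exp\big(K\min\{2a/\varepsilon,\ 1/\xi\}\big).$$

*Proof.* Put $L=1+K\min\{2a/\varepsilon,1/\xi\}$. At a time when $\|r\|>\varepsilon$, let $J=\{j:x_j<e^{-L}\eta_j\}$. Each $j\in J$ contributes more than $(L-1)\eta_j$ to $D$, and $D\le K$. So either $J$ is empty or $\sum_J\eta_j\le\varepsilon/(2a)$. Since $\|r\|^2=\sum_j(x_j-\eta_j)\rho_j$, we obtain

$$\frac{\varepsilon^4}{4}\le\Big(\sum_{j\notin J}(x_j-\eta_j)\rho_j\Big)^2\le\Big(\sum_jx_j\rho_j^2\Big)\sum_j(x_j+e^L\eta_j).$$

The $j$-th term of $D$ is at least $x_j/2-\eta_j\log2$, so $\sum_jx_j\le4K$. The last sum is therefore at most $3Ke^L$, and $-D'\ge\varepsilon^4/(12Ke^L)$. As $D$ can fall by at most $K$, the bound follows. □

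## 4. Well Conditioned Constraints

In Example 3.1 the matrix is nearly singular and the dual solution is far away. We now remove both features. The following notion treats continuous and discrete descent together.

**Definition 4.1.** A *descent path* is an absolutely continuous curve $y(t)$, $0\le t\le T$, with $y(0)=0$, such that almost everywhere $y'(t)=-\nabla R(\hat y(t))$ for some point satisfying

$$\|\hat y(t)-y(t)\|\le1,\qquad R(\hat y(t))\le R(0).$$

The flow is a descent path. So is the polygon through iterates $y^0=0$, $y^{k+1}=y^k-\alpha_k\nabla R(y^k)$, where $\alpha_k>0$, provided that $\|y^{k+1}-y^k\|\le1$ and $R(y^k)\le R(0)$. Its duration is $\sum\alpha_k$.

**Theorem 4.2.** Fix $0<\theta<1$ and a sufficiently large integer $C=C(\theta)$. With $x_{n+1}=0$, consider the data

$$(Ax)_j=x_j-\theta x_{j+1},\qquad \eta_j=(\theta/8)^j,\qquad b=A\eta,\qquad c_j=2^{-Cn}\qquad(1\le j\le n).$$

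The condition number of $A$ is at most $(1+\theta)/(1-\theta)$, and the dual solution satisfies $\|y^*\|_\infty=O(n)$. Yet every descent path with $\|r(y(T))\|\le\eta_n/2$ satisfies

$$T\ge\exp(2^{\Omega(n)}),\qquad \max_t\|y(t)\|\ge2^{\Omega(n)} .$$

The implied constants depend only on $\theta$.

Thus the discrete method needs exponentially many steps, and doubly exponentially many if the $\alpha_k$ are bounded by a constant. For the flow, Theorem 3.2 gives the matching bound $\exp(2^{O(n)})$.

*Proof.* The matrix $A^{-1}$ is upper triangular with entries $\theta^{j-i}$, and $(A^Ty^*)_j=\log(\eta_j/c_j)$. This gives the first two assertions.

Let $G=A^TA$. It is tridiagonal, with $G_{jj}\le2$ and $G_{j,j\pm1}=-\theta$. The vector $w=G^{-1}\mathbf 1$ satisfies $1\le w_j\le(1-\theta)^{-2}$. Put

$$\sigma=2(1-\theta)^{-2},\quad \delta=\theta/\sigma^2,\quad \lambda=\sigma/(1+\sigma),\quad B=2+\log(\sigma/\eta_n).$$

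Choose $C$ so that $s_0=Cn\log2\ge12B/\delta$. We use the clock

$$s=\log(e^{s_0}+t),\qquad s'=e^{-s}.\tag{4.1}$$

With $W=\operatorname{diag}(w)$, define $z$ by $y=-AW(z-s_0\mathbf 1)$. Then

$$z(0)=s_0\mathbf 1,\qquad x_j=e^{-d_j}\ \text{ where }d=GWz,\qquad w_jz_j'=\hat x_j\hat\rho_j .$$

Hats denote values at $\hat y$. The numbers $\hat x_j$ and $x_j$ differ by a factor of at most $e^2$, and $|\hat\rho_j|\le\sqrt2\|r(0)\|\le1$. Hence

$$|z_j'|\le e^{B-d_j}.\tag{4.2}$$

If $d_i\ge B$, then $\hat x_i\le\eta_n/2$. If $j\ge2$ and this holds for each neighbor $i$ of $j$, then $\hat\rho=G(\hat x-\eta)$ gives $\hat\rho_j\ge\theta\eta_{j-1}/2-2\eta_j\ge\eta_n$. Thus

$$z_j'\ge e^{-B-d_j}\quad\text{if } j\ge2\text{ and }d_{j\pm1}\ge B .\tag{4.3}$$

Here and below, indices outside $1,\dots,n$ are omitted.

At an index maximizing $z_j$ we have $d_j\ge(Gw)_jz_j=z_j$. By (4.2), $\exp(\max_j z_j)$ grows at rate at most $e^B$. Therefore

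$$\Delta_j:=s+B-z_j\ge0,$$

and

$$d_j=s+B-\Delta_j+\theta\sum_{i=j\pm1}w_i(\Delta_i-\Delta_j)\ \ge\ s+B-\sigma\Delta_j+\theta\Delta_{j-1}.\tag{4.4}$$

For $k\ge2$, let $(\mathrm S_k)$ denote the condition that $\Delta_j\le\delta s$ for all $j\ge k$. By (4.4), it implies $d_j\ge B$ for these $j$. It has two further consequences.

(a) *While $(\mathrm S_k)$ holds, $\Delta_j'\le2s'$ for $j\ge k$.*

If $d_{j-1}\ge B$, then $z_j'\ge0$ by (4.3). Otherwise (4.4), applied to $j-1$, gives $\Delta_{j-1}>s/\sigma$. Applied to $j$, it then gives $d_j\ge s+B$. So $z_j'\ge-s'$ by (4.2).

(b) *If $(\mathrm S_k)$ holds on $[0,t]$, then $\Delta_j\le2B+\lambda^{j-k}s$ on $[0,t]$ for $j\ge k$.*

This is true at time 0, when $\Delta_j=B$. Suppose that the maximum of $\Delta_j-\lambda^{j-k}s$ over $j\ge k$ exceeds $2B$ and is attained at $j$. Then $j>k$, $\Delta_{j+1}\le\Delta_j$, and

$$\theta w_{j-1}(\Delta_{j-1}-\Delta_j)\le\sigma(1-\lambda)\lambda^{j-k-1}s=\lambda^{j-k}s .$$

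Hence $d_j<s-B$ by (4.4), and $z_j'>s'$ by (4.3). The maximum is thus decreasing whenever it exceeds $2B$, which proves (b).

Now fix an integer $p$ with $\lambda^p\le\delta/6$, and put $k_i=2+ip$ and $s_i=(1+\delta/4)^is_0$. We show by induction, for $k_i\le n$, that $(\mathrm S_{k_i})$ holds while $s\le s_{i+1}$.

For $s\le s_i$ and $j\ge k_i$ we have $\Delta_j\le\delta s/3$. This follows from the initial values if $i=0$, and from (b) otherwise. For $s_i\le s\le s_{i+1}$, as long as $(\mathrm S_{k_i})$ holds, (a) gives

$$\Delta_j\le\delta s_i/3+2(s-s_i)\le\tfrac56\delta s .$$

By continuity the condition cannot fail, and the induction is complete.

Take $i=\lfloor(n-2)/p\rfloor$. While $s\le s_{i+1}$ we have $d_n\ge B$, and so $|r_n|=\eta_n-x_n>\eta_n/2$. Therefore $T>e^{s_{i+1}}-e^{s_0}$. When $s=s_{i+1}$, we also have $|y_n|\ge z_n-s_0\ge(1-\delta)s_{i+1}-s_0$. □

## 5. Transportation Problems

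Let the prior be a nonnegative matrix of order $n$. The variables correspond to its nonzero entries, and the constraints prescribe the row and column sums. Changing the signs of the column constraints is an orthogonal change of the dual variables. So we may regard rows and columns as $2n$ nodes, and write

$$x_{kl}=c_{kl}e^{y_k-y_l},\qquad\rho_{kl}=r_k-r_l$$

for a row $k$ and a column $l$. Here $r_k$ is the excess of the row sum and $r_l$ is the shortfall of the column sum. The sums of $r$ and of $y$ over all nodes vanish. By (2.3), the sum of $y$ over a set of nodes changes only through the terms $\pm x_{kl}\rho_{kl}$ joining that set to its complement.

In both constructions the nodes are grouped into *stations*, each consisting of some rows and some columns. The prior is constant on each resulting block, and the margins are constant on the rows, and on the columns, of each station. By symmetry the flow keeps the blocks constant, so we describe each block by the sum of its entries.

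### Unit margins

Let $\mathcal C(n,M)$ be the class of priors with row sums at most 2, nonzero entries at least $1/M$, and the same support as some doubly stochastic matrix.

**Theorem 5.1.** Let all margins equal 1, and put $K=n(1+\log M)$, where $M\ge1$.

(i) Every prior in $\mathcal C(n,M)$ has $T(\varepsilon)\le33K^2\varepsilon^{-4}(eM)^n$.

(ii) For all large $n$ and all $M\ge n^{15}$, some prior in $\mathcal C(n,M)$ has all row and column sums within $3/n$ of 1, and yet $T(n^{-1/2})\ge M^{n/600}$.

On the same priors, the ordinary gradient flow needs time at most $nK$.

*Proof.* For (i), apply Theorem 3.2 to a permutation matrix contained in the support.

For (ii), it suffices to prove the bound $M^{k/18}$ for $n=32k+1$ with $k$ even. Other orders are obtained by adjoining an identity block.

*Construction.* Station 1 has 17 rows and 16 columns. Stations $2,\dots,k$ have 16 of each, and station $k+1$ has $8k$ of each. Station $k+2$ has $8k$ rows and $8k+1$ columns. The nonzero blocks are:

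- the diagonal blocks $X_i$;
- $F_i$, in the rows of station $i$ and the columns of station $i+1$, for $i\le k+1$;
- $Z_i$, in the rows of station $i+1$ and the columns of station $i$, for $i\le k$.

Counting missing blocks as zero, we have

$$F_i-Z_i=1+(\text{sum of } r\text{ over stations }1,\dots,i),\qquad i\le k+1.\tag{5.1}$$

Put $\omega=n^2/M$, $\alpha=\sqrt\omega$, $\tau=(1-\omega)/(16k+1)$ and $\nu_i=1-\tau(32i+1)$. The prior has

$$F_i=\alpha+\max(\nu_i,0),\quad Z_i=\alpha+\max(-\nu_i,0)\quad(i\le k),\qquad F_{k+1}=\omega .$$

Choose the $X_i$ so that $r=-\tau$ on the rows of the first $k$ stations and $r=\tau$ on the other rows. By (5.1), the same then holds for the columns. If station $i$ has $m_i$ rows, then $X_i(0)\ge m_i-7\ge9$. The values $F_i=2$, $Z_i=1$ for $i\le k$, together with $F_{k+1}=1$, extend to a doubly stochastic matrix with the same support. So the prior lies in $\mathcal C(n,M)$.

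*Bounds for all times.* Since $\|r\|\le\tau\sqrt{2n}$, the sum of $r$ over any set of nodes has absolute value at most $\|r\|_1/2\le\tau n<2$. Hence $X_i\le m_i+2\le2X_i(0)$.

For $i\le k$ the ratio $F_iZ_i/(X_iX_{i+1})$ is constant, so $F_iZ_i\le8\alpha\le1/4$. With (5.1) this gives $F_i\le7/2$ and $Z_i\le3/2$ for all $i$. Thus $X_i\ge m_i-7\ge X_i(0)/2$. It follows that the values of $y$ within a station differ by at most $\log2$, and that $\max(F_i,Z_i)\ge\alpha/2$ for $i\le k$.

Let $V$ be the last station and $U$ the union of the others. Each of $U$ and $V$ is connected by entries of size at least $\alpha/(2n^2)$. Obtain $\tilde r$ from $r$ by subtracting its means on $U$ and on $V$. The Cauchy–Schwarz inequality along paths gives

$$\|\tilde r\|^2\le8n^4\alpha^{-1}(-D').\tag{5.2}$$

*The last block stays small.* Let $S$ be the sum of $y$ over $V$, so that $|S'|\le F_{k+1}$. Let $t^*\le\infty$ be the first time at which $|S|=1$.

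By convexity, $\langle r(0),y\rangle\le g(y)-g(0)\le0$. This says that the sum of $y$ over the last two stations is nonpositive. Until $t^*$, therefore, $y\le2$ on station $k+1$ and $y\ge-2$ on $V$. Hence

$$F_{k+1}\le e^4\omega\le55\omega .$$

Moreover

$$\|r\|^2=\|\tilde r\|^2+(1-F_{k+1})^2\big(|U|^{-1}+|V|^{-1}\big),\tag{5.3}$$

which exceeds $1/n$ until $t^*$. It remains to bound $t^*$ from below.

*The last block becomes exponentially small.* Up to time $1/(110\omega)$ we have $|S|\le1/2$. At some time $t_1$ in this interval, $-D'\le110\omega K$. By (5.2),

$$\|\tilde r(t_1)\|^2\le880n^4\alpha K=o(1/n).$$

By (5.3) and the monotonicity of $R$, we have $\|\tilde r\|^2=o(1/n)$ throughout $[t_1,t^*]$. On that interval (5.1) gives

$$F_i\ge1-\frac{32k+1}{48k+1}-o(1)\ge\frac14\qquad(i\le k).$$

Let $u_i$ be the value of $y$ on the rows of station $i$. Then $u_i-u_{i+1}\ge-\log(8F_i(0))$. Now $F_i(0)\le2$ always, and $F_i(0)=\alpha$ for $k/2<i\le k$. So $u_i\ge u_{k+1}$ for all $i\le k$, and

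$$u_i\ge u_{k+1}-\tfrac k2\log(128\alpha)\qquad(i\le k/2).$$

The first $k/2$ stations contain at least a third of the nodes of $U$, and the mean of $y$ on $U$ is at most 1. Thus $u_{k+1}\le2+\frac k6\log(128\alpha)$, and

$$|S'|\le e^4\omega(128\alpha)^{k/6}\quad\text{on }[t_1,t^*].$$

Since $|S(t_1)|\le1/2$, we conclude that $t^*\ge(128\alpha)^{-k/6}\ge M^{k/18}$. □

### General margins

When the margins have many different scales, the delays can be compounded as in Section 4.

**Theorem 5.2.** For every large $N$ there is a transportation problem of order $n=\Theta(N)$, whose prior entries and margins are rational numbers of $O(N^4)$ bits, with the following properties. It has a dual solution of norm $N^{O(1)}$, but the flow satisfies

$$T(4^{-N^2})\ge\exp(1.5^N),\qquad\sup_t\|y(t)\|\ge1.5^N .$$

*Proof.* Let $\mu$ be a large absolute integer, and let $N$ be large in terms of $\mu$. Constants in $O(\cdot)$ in the estimates below are independent of both. Put

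$$\zeta_i=2^{-Ni},\qquad B=N^2,\qquad Q=e^{s_0}=2^{N^4},$$

and use the clock (4.1).

*Step 1: construction.* Arrange stations

$$H_0,V_1,W_1,H_1,\dots,V_N,W_N,H_N$$

along a path. The *heavy* stations $H_i$ have $\mu$ rows and $\mu$ columns. The others are *light*, with one row and one column. An *arc* $a\to a'$ is a nonzero block in the rows of $a$ and the columns of $a'$. For odd $i$, *link* $i$ consists of three arcs,

$$1:\ H_{i-1}\to V_i,\qquad 2:\ V_i\to W_i,\qquad 3:\ H_i\to W_i .$$

For even $i$ all three are reversed. The only other nonzero blocks are the diagonal ones.

The margins are those of the matrix $\eta$ whose diagonal blocks equal $Q$ and whose arcs in link $i$ equal $10\zeta_i,\zeta_i,\zeta_i$. Write $q=x-\eta$ for the error in a block, and $D=D(\eta,x)$. The prior has arcs $Q^{-1},Q^{-1},Q^{-2}$ in every link. Its diagonal block at station $a$ is chosen so that initially $2q_a+\sum_jq_j=0$, the sum being over the arcs at $a$.

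The blocks form a tree on the row classes and column classes of the stations. Solving along this tree gives a dual solution of norm $N^{O(1)}$. Also, every $q$ is, up to sign, a sum of residuals, so

$$|q|\le\sqrt{2n}\,\|r\|.\tag{5.4}$$

We have $\|r(0)\|=O(\zeta_1)$ and $D(0)\le1$. Hence, at all times, $|\rho|\le1$ on every block, the diagonal blocks lie in $[Q-1,Q+1]$, and every arc has *depth* $d_j=-\log x_j\ge0$. Call an arc *small* if $d_j\ge B$, and write $\phi_j=x_j\rho_j$.

For the diagonal block $x_a$ of a station with $m$ rows,

$$m\rho_a=2q_a+\sum_jq_j,\qquad mx_a'=-x_a\Big(2x_a\rho_a+\sum_j\phi_j\Big).$$

Since $x_j'=O(Q)$ on arcs, we get $m\rho_a'=-4x_a^2\rho_a/m+O(Q)$. As $\rho_a(0)=0$, it follows that $|\rho_a|=O(\mu/Q)\le e^{-B}$. Thus $r$ is constant on each station up to an error $e^{-B}$, which is negligible compared with $\zeta_N$.

Fix a link $i$. Number the last arc of the preceding link 0 and the first arc of the following link 4, with $q=0$ for a missing arc. Up to $O(e^{-B})$,

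$$2\rho_1=\frac{q_1-q_0}{\mu}+q_1-q_2,\qquad2\rho_2=2q_2+q_3-q_1,\qquad2\rho_3=\frac{q_3-q_4}{\mu}+q_2+q_3 .$$

Therefore

$$\begin{aligned}
i\ge2,\ \text{arcs 0 and 2 small}&\ \Rightarrow\ \rho_1\ge\zeta_i,\\
\text{arc 1 small}&\ \Rightarrow\ \rho_2\ge\zeta_i,\\
\text{arcs 2 and 3 small}&\ \Rightarrow\ \rho_3\le-\zeta_i/2 .
\end{aligned}\tag{5.5}$$

Let $Y_a$ be the mean of $y$ on station $a$, and let $E=\max_i|Y_{H_i}|$. For link $i$ put $v=s_0\pm Y_{V_i}$ and $w=2s_0\pm Y_{W_i}$, with the plus sign for odd $i$. Then

$$2v'=\phi_1-\phi_2,\qquad2w'=\phi_2+\phi_3,$$

$$|d_1-v|\le E+1,\qquad|d_2-(w-v)|\le1,\qquad|d_3-w|\le E+1,$$

and

$$d_1+d_2-d_3=\pm(Y_{H_i}-Y_{H_{i-1}})+O(1).\tag{5.6}$$

Let $t_i$ be the first time at which link $i$ has $d_3\le B$ or $\max(d_1,d_2)\le B$. Put $t_0=0$ and $s_i=s(t_i)$. By (5.4) and Theorem 3.2,

$$t_N\le T(4^{-N^2})<\infty .$$

We work on the maximal initial part of $[0,t_N]$ on which

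$$E\le s/100 .\tag{5.7}$$

Step 3 will show that this is the whole interval.

*Step 2: each link multiplies the clock.* If $v=1.02s$, then arc 1 is small, so $\phi_2\ge0$ and $v'\le e^{1-1.01s}<s'$. Hence $v\le1.02s$ throughout. If $w=2.03s$, then $w'\le e^{1-1.01s}<s'$. Hence $w\le2.03s$. Since depths are nonnegative, all depths and all $|Y_a|$ are $O(s)$.

Either arc 1 is small, and then $\phi_2\ge0$, or $v\le B+E+1$. In both cases

$$w'\ge-e^{0.02s-w}.\tag{5.8}$$

Call a link *stretched* if $w\ge1.96s$ and $v+w\ge2.94s$. Its three arcs are then small, and $x_3\le e^{1-1.95s}$. Initially all links are stretched.

A link $i\ge2$ remains stretched as long as arc 0 is small. Indeed, if $w=1.96s$, then $d_2\le0.98s+1$, and (5.5) gives $w'>3s'$. If $v+w=2.94s$, then $d_1\le0.99s+1$, and (5.5) gives $(v+w)'>3s'$. Thus links $i,\dots,N$ are stretched on $[0,t_{i-1}]$.

On the *window* $s_{i-1}\le s\le1.5s_{i-1}$, integrating (5.8) for link $i$ gives

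$$e^w\ge e^{1.96s_{i-1}}-e^{1.53s_{i-1}} .$$

So $w\ge1.3s$, $d_2\ge0.27s$ and $d_3\ge1.28s$ on the window. In particular,

$$s_i>1.5\,s_{i-1}.\tag{5.9}$$

Let $\Lambda_i(t)=\int_0^t|\phi_3|$ for link $i$. The same estimates give $\Lambda_i\le1$ until the end of its window.

*Step 3: the heavy stations hardly move.* We first note the following implication for $t\le t_i$.

(∗) If $\Lambda_i=O(s)$ and the depths in links $1,\dots,i-1$ have sum $O(s/\mu)$, then $E=O(s/\mu)$.

To see this, delete the third arcs of links $i,\dots,N$. On each resulting component the sum of $y$ is $O(s)$. Each component has at most two light stations per heavy one, so the mean of $Y$ over its heavy stations is $O(s/\mu)$. Only the first component can have several heavy stations, and by (5.6) their values differ by $O(s/\mu)$.

We now show inductively, on the interval where (5.7) holds, that the window of link $i$ contains a time $\tau_i$ such that

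$$\text{(a)}\ \ \|r(\tau_i)\|=O(\zeta_i),\qquad\qquad\text{(b)}\ \ D(t_i)=O(\zeta_is_i/\mu).$$

We record the consequences first. By (a) and (5.4), all errors are $O(\sqrt n\,\zeta_i)$ from time $\tau_i$ on. The arcs of earlier links then have depth at most $B$. A block's term in $D$ is at most $q^2/x$, and for an arc it is also at most $\eta d+x$. Use the first bound for diagonal blocks and earlier links, and the second for the remaining arcs. This gives

$$D=O\big(\zeta_i(B+d_1+d_2+d_3)+\zeta_{i+1}s\big)\qquad(t\ge\tau_i),\tag{5.10}$$

where the depths are those of link $i$. An arc's term in $D$ is at least $\eta(d+\log\eta-1)$. So (b) implies that the depths in link $i$ are $O(s_i/\mu)$ from time $t_i$ on.

For $i=1$, take $\tau_1=0$. For $i\ge2$, the induction hypothesis and (∗) give $E=O(s/\mu)$ on the window of link $i$. The window lasts at least $e^{s_{i-1}}$, so it contains a time $\tau_i$ with $-D'\le e^{-s_{i-1}}$. At that time every arc of depth at most $s_{i-1}/2$ has $|\rho|\le e^{-B}$. For large $\mu$, these include all arcs of earlier links, and also arc 1 of link $i$ unless it is small.

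Let $j$ be the first small arc of link $i$ at time $\tau_i$. All later arcs are small too, so the residual on the stations beyond $j$ has norm $O(\zeta_i)$. On the stations before $j$, the residual is constant up to $O(Ne^{-B})$ and has sum $\pm q_j=O(\zeta_i)$. This proves (a).

For $\tau_i\le t<t_i$ we claim that

$$|\phi_3|=O(-D'/\zeta_i).$$

If arc 2 is small, this follows from $|\rho_3|\ge\zeta_i/2$ and (2.4). Otherwise arc 1 is small, so $\rho_2\ge\zeta_i$. Since $x_3\le x_2$ and $\rho_3=O(\zeta_i)$, we then have $|\phi_3|=O(x_2\rho_2^2/\zeta_i)$, as claimed.

By (5.10), $D(\tau_i)=O(\zeta_is)$, and hence $\Lambda_i=O(s)$ up to $t_i$. The depths in earlier links have sum at most $3NB\le s/\mu$. So (∗) gives $E=O(s/\mu)$ on $[\tau_i,t_i]$. By (5.6) and the definition of $t_i$, all three depths of link $i$ are $O(B+E)$ at time $t_i$. Now (5.10) gives (b).

The constants do not accumulate. The constant in (b) for link $i-1$ affects only the bound for $E$ before $\tau_i$ and the required size of $\mu$. It does not enter the constants in (a) or (b) for link $i$. Thus $E\le C_0s/\mu$ with an absolute constant $C_0$. For $\mu\ge200C_0$, continuity shows that (5.7) holds on all of $[0,t_N]$.

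Finally, (5.9) gives $s_N\ge1.5^Ns_0$, and hence $t_N\ge\exp(1.5^N)$. At time $t_{N-1}$ the last link is stretched, so $|Y_{W_N}|\ge1.96s_{N-1}-2s_0\ge1.5^N$. □

## 6. The Other Examples Revisited

Besides entropy, [3] treats three separable costs. Up to coefficients, their summands are

$$x^{-\beta}\ \ (\beta>0),\qquad \tfrac12x^2-\log x,\qquad -x^{\beta}\ \ (0<\beta<1).$$

Let $f(x)=\sum_j\psi(x_j)$ with $\psi$ one of these, and assume the hypotheses of Proposition 2.1. In each case $\psi''$ is decreasing, and is comparable to $x^{-1-\gamma}$ on $(0,1]$, with $\gamma=1+\beta$, $1$ and $1-\beta$ respectively.

Let $\eta$ be the primal solution, $\xi=\min_j\eta_j$, and $K=g(y(0))-\min g$. For $x=\nabla f^*(A^Ty)$, the monotonicity of $g$ gives

$$\sum_j\int_{x_j}^{\eta_j}(\eta_j-u)\psi''(u)\,du=g(y)-\min g\le K .$$

If $x_j\le\min\{\eta_j/4,1/2\}$, the interval $[x_j,2x_j]$ alone contributes at least a constant times $\eta_jx_j^{-\gamma}$. Hence every $x_j$ stays above a constant multiple of

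$$\kappa=\min\{1,\ \xi,\ (\xi/K)^{1/\gamma}\}.$$

Since $\nabla^2g=A\operatorname{diag}(1/\psi''(x_j))A^T$, we obtain, for $\varepsilon<\|r(0)\|$,

$$T(\varepsilon)=O\big(\sigma_{\min}(A)^{-4}\,\kappa^{-2-2\gamma}\log(\|r(0)\|/\varepsilon)\big),$$

with a constant depending only on $\psi$.

For these three costs the time is therefore polynomial in $K$, $1/\xi$, $1/\sigma_{\min}(A)$ and $\log(\|r(0)\|/\varepsilon)$. Entropy is the limiting case $\gamma=0$. In Theorem 4.2 all four quantities are $2^{O(n)}$, so no such polynomial bound holds for entropy.

## REFERENCES

[1] Abernethy, J., Lai, K.A., and Wibisono, A., "Last-Iterate Convergence Rates for Min-Max Optimization: Convergence of Hamiltonian Gradient Descent and Consensus Optimization", Algorithmic Learning Theory, 2021.

[2] Balduzzi, D., Racanière, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T., "The Mechanics of n-Player Differentiable Games", International Conference on Machine Learning, 2018.

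[3] Ben-Tal, A., Barzilai, Y., and Charnes, A., "A Duality Theory for a Class of Problems with Essentially Unconstrained Duals", Research Report CCS 330, Center for Cybernetic Studies, The University of Texas at Austin, 1979.

[4] Charnes, A., Raike, W.M., and Bettinger, C.O., "An Extremal and Information-Theoretic Characterization of Some Interzonal Transfers", Socio-Econ. Plan. Sci., Vol. 6, 1972, pp. 531-537.

[5] Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., and Singh, A., "Gradient Descent Can Take Exponential Time to Escape Saddle Points", Advances in Neural Information Processing Systems, 2017.

[6] Li, G., Wei, Y., Chi, Y., and Chen, Y., "Softmax Policy Gradient Methods Can Take Exponential Time to Converge", Mathematical Programming, Vol. 201, 2023.

[7] Linial, N., Samorodnitsky, A., and Wigderson, A., "A Deterministic Strongly Polynomial Algorithm for Matrix Scaling and Approximate Permanents", Combinatorica, Vol. 20, 2000.

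[8] Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D., "Escaping the Gravitational Pull of Softmax", Advances in Neural Information Processing Systems, 2020.
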